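# A Nearly Tight Quadratic Lower Bound for Exact Game-Independent Formulations of Stochastic Games with Switching Controller

Claude

*Autonomous unpublished manuscript*

## Abstract

A discounted zero-sum polynomial stochastic game with $n$ states and a single controller is solved exactly by one semidefinite program with one block of constraints per state. With switching controller, the algorithm of Bonomi, Gatti, Panozzo, and Restelli (2012) is guaranteed to reach the value only in the limit. We show what it costs to close this gap. We consider convex semialgebraic programs in which the game appears only through copies of the primal per-state constraints. For every game, the optimal solutions must form a nonempty bounded set and must output the exact value. Suppose that each agent controls half of the states. For a fixed discount factor $\gamma$ and polynomials of degree up to $n^2$, we prove that $\Omega(n^2)$ copies are necessary and that $O(n^2\log^2 n)$ suffice. With $H=1/(1-\gamma)$, we also prove that $\Omega(n\log\log H)$ copies are necessary once degrees of order $\log\log H$ are allowed. The lower bounds do not cover programs that also use the dual constraints or that process the game's coefficients in other ways.

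## Introduction

Many equilibrium problems are solved by inserting the data of a game into a fixed convex program. For zero-sum stochastic games in which one agent drives all transitions, a linear program handles finite action sets (Parthasarathy and Raghavan 1981). A semidefinite program (SDP) handles polynomial games on an interval (Shah and Parrilo 2007). Both impose Shapley's inequality once per state.

The situation changes when control switches between the agents. Finite games are solved by a finite sequence of linear programs (Vrieze et al. 1983). For polynomial games, Bonomi et al. (2012) alternate between the single-controller SDPs of the two agents. They prove convergence and observe that the finite termination argument no longer applies. It is natural to ask whether their constraints can be assembled into one exact program, about as small as the single-controller one.

Related formulations have been studied for turn-based games and robust Markov decision processes. Condon (1993) imposes the inequalities of both agents together and minimizes a nonconvex objective. Dell'Erba, Dumas, and Schewe (2023) keep such a system fixed and update a linear objective. Schewe (2009) obtains linear programs with very large coefficients. Grand-Clément and Petrik (2022) give a convex program for a regularized robust problem, and Zhong and Ye (2026) study linear programming representations of robust problems. Finite turn-based games now have a quasipolynomial algorithm (OpenAI 2026). We know of no earlier lower bound on the number of Shapley inequalities that an exact formulation must contain.

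We work with exact game-independent formulations, defined in the next section. When each agent controls half of the $n$ states, our contributions are the following.

- For fixed $\gamma$ and degree $m\ge n^2$, every such formulation contains $\Omega(n^2)$ Shapley constraints (Theorem 3). With a single controller, $n$ suffice.
- If $m$ is at least a constant multiple of $\log\log H$, it contains $\Omega(n\log\log H)$ of them (Theorem 4). So even with four states, no formulation size works for all discount factors and degrees.
- For fixed $\gamma$ and every $m$, an explicit formulation contains $O(n^2\log^2 n)$ of them (Theorem 7). The exponent two is therefore optimal.

The lower bounds are unconditional and allow arbitrarily many auxiliary variables and game-independent constraints. The hard instances are finite turn-based games, so the bounds apply to that class too.

## Game model and formulations

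The state set $S=S_1\cup S_2$ has $n\ge2$ elements, and agent $i$ controls the states of $S_i$. Agent 1 maximizes. Put $\kappa_s=1$ on $S_1$ and $\kappa_s=-1$ on $S_2$. At state $s$, the agents choose $x_1,x_2\in[0,1]$ and agent 1 receives $r_s(x_1,x_2)\in[-1,1]$. The transition probabilities $p_{s,s'}$ depend only on the controller's action. All these functions are real polynomials of degree at most $m$ in each variable. The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. An unmarked norm is the infinity norm.

For $w\in\mathbb R^S$ and $\tau\ge0$, let $T_s(w,\tau)$ be the value of the one-shot game with payoff
$$\tau r_s+\gamma\sum_{s'}p_{s,s'}w_{s'}.$$
The map $T(w)=T(w,1)$ is a $\gamma$-contraction, and its fixed point $u^*$ is the value vector. Optimal strategies of the one-shot games at $u^*$ form a Markov perfect equilibrium (Shapley 1953; Shah and Parrilo 2007).

The *Shapley constraint* of state $s$ on $(y,w,\tau)$ is
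$$\tau\ge0,\qquad \kappa_s\bigl(y-T_s(w,\tau)\bigr)\ge0 .$$
It is convex because only the controller affects the transitions. For $\tau=1$, it is the per-state block of the primal programs $\mathrm{PS}_1,\mathrm{PS}_2$ of Bonomi et al., and it has a semidefinite description of size polynomial in $n$ and $m$. Allowing a variable $\tau$ only strengthens our lower bounds.

A *game-independent formulation* consists of:

- a closed convex semialgebraic set $Z$ in some Euclidean space, such as the feasible set of an SDP;
- a linear objective $f(z)$, to be minimized over $z\in Z$;
- $N$ Shapley constraints, the $j$-th imposed on affine functions $(y_j(z),w_j(z),\tau_j(z))$;
- an affine output map into $\mathbb R^S$.

These objects may depend on $S_1,S_2,\gamma,m$, but not on the rewards or transitions. We write $N_s$ for the number of Shapley constraints of state $s$. The formulation is *exact* if, for every game of degree at most $m$, the optimal set is nonempty and bounded and every optimal solution has output $u^*$.

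For example, if $S_2=\emptyset$, minimizing $\sum_su_s$ subject to $u\ge T(u)$ is exact with $N=n$. Some form of game independence is needed for a lower bound: Lemma 5 shows that $n$ constraints always suffice if the objective may depend on the game.

## Lower bounds with polynomial games

Fix an exact formulation. We modify a game at smaller and smaller scales. Each modification forces at least one more constraint to lose contact with the optimal actions, and later modifications are too small to restore that contact. The scheme resembles the resisting oracles of Nemirovski and Yudin (1983), although here there is a single program and no sequence of queries.

### Hard games

Fix a nonempty $W\subsetneq S$ and a state $o\notin W$. States outside $W$ are absorbing with reward zero. At each $s\in W$, the controller alone chooses among finitely many actions $(r,q)$, where $r\in[-1,1]$ and
$$q\in\Omega=\{q\in\mathbb R^W_{\ge0}:\|q\|_1\le\gamma\}.$$
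The action pays $r$, moves to $t\in W$ with probability $q_t/\gamma$, and otherwise moves to $o$.

These games can be written as polynomial games. For every $M$ there are $M$ polynomials of degree at most $2M-1$ that are nonnegative on $[0,1]$, sum to one, and each attain the value one there. They are the Hermite–Fejér polynomials at Chebyshev nodes (Fejér 1916). Using them as mixing weights for $M$ actions gives a polynomial game with the same functions $T_s$.

For each $s\in W$, take a finite set $O_s$ of *frozen* actions and a nonempty polytope $Q_s\subseteq\Omega$. For $v\in(-\frac14,\frac14)^W$, the game $G(O,Q,v)$ offers at $s$ the frozen actions, together with the action $(v_s-q\cdot v,\,q)$ for each vertex $q$ of $Q_s$.

The *loss* of an action $(r,q)$ at $s$ is $\kappa_s(v_s-r-q\cdot v)$. Call $v$ *admissible* if every frozen action has positive loss. In that case the value vector is $v$, extended by zeros.

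For a constraint $j$ of a state $s\in W$, define the affine function of $q\in\Omega$
$$h_j(q;z,v)=\kappa_s\Bigl(y_j-\tau_j(v_s-q\cdot v)-\sum_{t\in W}q_tw_{j,t}-(\gamma-\|q\|_1)w_{j,o}\Bigr).$$
Constraint $j$ says that:

- $\tau_j\ge0$;
- $h_j\ge0$ on $Q_s$;
- $h_j(q)+\lambda\tau_j\ge0$ for every frozen action $(r,q)$ of loss $\lambda$.

The inequalities of the last kind do not actually depend on $v$.

For $0<\epsilon\le\frac14$, an *$\epsilon$-pruning* of $Q_s$ to a nonempty polytope $\tilde Q\subseteq Q_s$ has two steps. First, for each vertex $q$ of $Q_s$, freeze an action $(r,q)$ with rational $r$ and loss in $[\epsilon,2\epsilon]$. Then replace $Q_s$ by $\tilde Q$. Pruning keeps $v$ admissible and the rewards in $[-1,1]$. It can only enlarge the feasible set of the program. Every new feasible point satisfies $h_j\ge-2\epsilon\tau_j$ on the old $Q_s$.

**Lemma 1.** *Let $\mathcal O$ be an open set containing the optimal set of the program for $G(O,Q,v)$. If $\epsilon$ is small enough, then $\mathcal O$ also contains all optimal solutions after any $\epsilon$-pruning of any set of states.*

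*Proof.* The old optimal set $Z^*$ is compact. Suppose that there are prunings with $\epsilon_i\to0$ having optimal solutions $z_i$ at distance at least $\theta>0$ from $Z^*$. Fix $z_0\in Z^*$. It is feasible for every pruned program, so $f(z_i)\le f(z_0)$.

The segment $[z_0,z_i]$ contains a point $z_i'$ at distance exactly $\theta$ from $Z^*$. This point is feasible for the $i$-th pruned program and has cost at most $f(z_0)$. The points $z_i'$ are bounded, so $\epsilon_i\tau_j(z'_i)\to0$. Any limit point is therefore feasible and optimal for the old program. It also has distance $\theta$ from $Z^*$, a contradiction. □

### The pruning game

A designer and an adversary play on tuples $(Q_s)_{s\in W}$. The adversary chooses the initial tuple and decides when to stop. Each round has four moves.

1. The designer names $c\in\mathbb R^W\setminus\{0\}$.
2. The adversary names $d\in\mathbb R^W$ with $c\cdot d<0$, and polytopes $Q_s'\subseteq Q_s$ with $\dim Q'_s=\dim Q_s$, such that
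$$\kappa_s(d_s-q\cdot d)\ge0\qquad\text{for all }s\in W,\ q\in Q_s'.\tag{1}$$
3. The designer names a nonempty $A\subseteq W$. Each state in $A$ is *charged* once.
4. The adversary replaces each $Q_s$ by a nonempty polytope $Q_s''\subseteq Q_s$. For $s\in A$, it must lie in the relative interior of $Q_s'$.

**Lemma 2.** *Fix a strategy of the adversary under which every play is finite. Suppose that, in every play, all polytopes have at most $\nu$ vertices and each $Q_s$ is charged or changed in at most $\rho$ rounds. If $m\ge2\nu(2\rho+1)$, there is a complete play in which every state $s$ is charged at most $N_s$ times.*

*Proof.* We use three facts from real algebraic geometry (Bochnak, Coste, and Roy 1998). Sets defined by first-order formulas over the reals are semialgebraic. A semialgebraic function on an open set is $C^1$ on a dense open subset. A semialgebraic set with empty interior is nowhere dense.

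Each state will be pruned at most $2\rho$ times. Hence all games below have at most $\nu(2\rho+1)$ actions per state, and exactness applies to them.

Let $\chi_s$ count the charges to $s$ so far. We maintain frozen actions $O$ and an open ball $U$ such that every $v\in U$ satisfies the following.

> (I) The vector $v$ is admissible. For every optimal solution $z$ for $G(O,Q,v)$ and every $s\in W$, at least $\chi_s$ constraints of state $s$ have $h_j(\cdot\,;z,v)>0$ throughout $Q_s$.

Initially (I) holds with no frozen actions. Since (I) implies $\chi_s\le N_s$, it suffices to preserve it for one round.

*Choosing $c$.* Let $V(v)$ be the optimal value of the program for $G(O,Q,v)$. It is semialgebraic, so after shrinking $U$ we may assume that it is $C^1$. If $V$ is constant on $U$, name any $c\neq0$. Otherwise name a nonzero value of $\nabla V$. Let $d,Q'$ be the adversary's answer. Shrink $U$ again so that $\nabla V\cdot d\le0$ on $U$.

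Now fix $v\in U$. For small $\epsilon$, fix an $\epsilon$-pruning of each $Q_s$ to $Q_s'$. Let $G_A$ be the game in which only the states of $A$ are pruned, and let $V_A$ be the optimal value of its program. Thus $V_\emptyset=V(v)$.

The condition on $z$ in (I) is open. By Lemma 1, we can take $\epsilon$ so small that every optimal solution for every $G_A$ still has, for each $s$, at least $\chi_s$ constraints with $h_j>0$ on the old $Q_s$.

*Pruning all states lowers the optimum.* Put $v'=v+td$, with $t>0$ so small that $v'\in U$ and $2t\|d\|\le\epsilon$. Let $z$ be optimal for $G(O,Q,v')$. For a constraint $j$ of state $s\in W$,
$$h_j(q;z,v)=h_j(q;z,v')+t\,\tau_j\,\kappa_s(d_s-q\cdot d).$$
This is nonnegative on $Q'_s$ by (1), and it is at least $-\epsilon\tau_j$ on $Q_s$. The old frozen actions and the states outside $W$ are unchanged. So $z$ is feasible for $G_W$, with cost $V(v')\le V(v)$.

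The output of $z$ is $v'$, whereas $G_W$ has value $v$. By exactness, $z$ is not optimal for $G_W$. Hence $V_W<V(v)$.

*Choosing $A$.* Let $A$ be inclusion-minimal with $V_A<V(v)$. It is nonempty. Let $z$ be any optimal solution for $G_A$, and let $s\in A$. By minimality, $z$ is infeasible for $G_{A\setminus\{s\}}$. So some constraint $j$ of state $s$ has $h_j<0$ somewhere on $Q_s$. In particular, $j$ is not one of the $\chi_s$ constraints found above.

The function $h_j$ is nonnegative on $Q_s'$. It does not vanish identically there, because $Q_s'$ and $Q_s$ have the same affine hull. It is therefore positive on the relative interior of $Q_s'$.

Let $Q''$ be the adversary's answer to $A$. We have shown that every optimal solution for $G_A$ has at least $\chi_s+1$ constraints positive on $Q''_s$ for each $s\in A$, and at least $\chi_s$ for each other $s$. Starting from $G_A$, prune to $Q_s''$ wherever it differs from the current polytope. By Lemma 1, a sufficiently small pruning preserves these counts. Thus $v$ satisfies (I) for the updated data.

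*Recovering an open set.* The updated data depend on $v$ only through $A$ and finitely many rational rewards, so there are countably many possibilities. For each possibility, the vectors satisfying (I) form a semialgebraic set. These sets cover $U$. By Baire's theorem, one of them contains an open ball. The designer names the corresponding $A$, and that ball is the new $U$. □

The minimality of $A$ is what produces a quadratic bound. The adversary proposes a cut at many states, but has to carry it out only at states that lose a constraint.

### Dependence on the number of states

**Theorem 3.** *Let $|S_1|,|S_2|\ge2k$ and $m\ge k^2$. Every exact game-independent formulation has*
$$N\ge k\left\lfloor\frac{\gamma k}{14}\right\rfloor .$$

*Proof.* Put $\rho=\lfloor\gamma k/14\rfloor$ and assume $\rho\ge1$, so $k\ge14$. From each of $S_1,S_2$, choose the $k$ states with the smallest $N_s$. These are the two *sides* of $W$. It suffices to find $s\in W$ with $N_s\ge\rho$, since the unchosen states of the same controller then contribute at least $k\rho$.

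The adversary keeps simplices
$$Q_s=\{q\text{ supported on the side opposite to }s:\ q\ge b_s,\ \|q\|_1\le\theta_s\},$$
starting from $b_s=0$ and $\theta_s=\gamma/2$. Call $\theta_s-\|b_s\|_1$ the *size* of $Q_s$. In the coordinates $e_s=\kappa_sd_s$, condition (1) reads $e_s+q\cdot e\ge0$.

We use $2k+1$ directions. Let $e^0=k\mathbf 1$. For $t\in W$, let
$$e^t_s=\begin{cases}k+4&\text{if }s=t,\\ 4&\text{if }s\ne t\text{ is on the side of }t,\\ -6&\text{if }s\text{ is on the other side.}\end{cases}$$
The matrix with columns $e^t$, $t\in W$, has eigenvalues $k$, $-k$ and $11k$, so these columns span $\mathbb R^W$. Moreover, $e^0+\sum_te^t=0$. Hence for every $c\ne0$, one of the corresponding directions $d$ has $c\cdot d<0$. The adversary names it.

For $e^0$, condition (1) holds with $Q_s'=Q_s$. For $e^t$, there are two cases.

- If $s$ is on the side of $t$, then $e_s+q\cdot e\ge4-6\|q\|_1>0$. Again take $Q'_s=Q_s$.
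- Otherwise $e_s+q\cdot e\ge-6+kq_t$. Obtain $Q_s'$ by raising $b_{s,t}$ by $6/k$.

In move 4, uncharged states keep $Q_s$. For a charged state, start from $Q'_s$, raise all $k$ entries of $b_s$ by $1/(2k^2)$, and lower $\theta_s$ by $1/(2k)$. This moves the simplex into the relative interior of $Q'_s$.

Each charge reduces the size by at most $7/k$. While every state has fewer than $\rho$ charges, every size is at least $7/k$, so all moves are legal. The adversary stops when some state has $\rho$ charges. Since $2(k+1)(2\rho+1)\le k^2$, Lemma 2 gives $N_s\ge\rho$ for some $s\in W$. □

### Dependence on the discount factor

**Theorem 4.** *Let $|S_1|,|S_2|\ge2k$, and let $R\ge1$ be an integer with*
$$2^R(2R+6)\le\log_2H+4 .$$
*If $m\ge8R+4$, every exact game-independent formulation has $N\ge kR$. The largest such $R$ is $(1-o(1))\log_2\log_2H$.*

*Proof.* There are $k$ disjoint triples $W=\{a,b,g\}$ with $a,g\in S_1$ and $b\in S_2$. By Lemma 2 with $\nu=2$ and $\rho=R$, it suffices to let the adversary play $R$ rounds on one triple.

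The adversary keeps intervals $I_\lambda$ and $I_\alpha$, initially $[1/H,1/4]$ and $[0,1/2]$. With $\mathbf 1_t$ denoting a unit vector, the polytopes are the segments
$$Q_a=\{(1-\lambda)\mathbf 1_b\},\qquad Q_b=\{(1-2\lambda)\mathbf 1_a+\lambda\mathbf 1_g\},\qquad Q_g=\{\alpha\mathbf 1_b\},$$
where $\lambda\in I_\lambda$ and $\alpha\in I_\alpha$. They lie in $\Omega$. Condition (1) becomes
$$d_a\ge(1-\lambda)d_b,\qquad d_b\le(1-2\lambda)d_a+\lambda d_g,\qquad d_g\ge\alpha d_b.\tag{2}$$

Before round $i=0,\dots,R-1$, the interval $I_\alpha$ has length $\ell=4^{-i}/2$, and $\log_2I_\lambda$ has length
$$\Lambda_i=2^{-i}(\log_2H+4)-2i-6 .$$
By hypothesis $\Lambda_R\ge0$, and one checks that $\Lambda_{i+1}=\frac12(\Lambda_i-2i-8)-1$.

Choose $\mu<\mu'$ with $\mu'/\mu=2^{2i+8}$, placed symmetrically in $I_\lambda$ on the logarithmic scale. The parts $\lambda\le\mu$ and $\lambda\ge\mu'$ both have logarithmic length $\Lambda_{i+1}+1$. Let $\alpha_1<\alpha_2$ trisect $I_\alpha$, and put $\psi(\alpha)=c_a+c_b+\alpha c_g$.

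First consider the four directions
$$(d_a,d_b,d_g)=(\pm1+4\mu,\ \pm1,\ \pm\alpha_l),\qquad l=1,2,$$
with a common sign. The three slacks in (2) are
$$4\mu\pm\lambda,\qquad 4\mu(1-2\lambda)\mp\lambda(2-\alpha_l),\qquad \pm(\alpha_l-\alpha).$$
They are nonnegative for $\lambda\le\mu$ and for $\alpha$ in a subinterval of length at least $\ell/3$. Here $c\cdot d=\pm\psi(\alpha_l)+4\mu c_a$. If this is negative for one of the four directions, the adversary names that direction.

Otherwise $|\psi(\alpha_l)|\le4\mu c_a$ for $l=1,2$. As $c\ne0$, this forces $c_a>0$. It also gives $|c_g|\le24\mu c_a/\ell$, and hence
$$\psi(3)\le76\mu c_a/\ell<\mu'c_a .$$
The adversary then names $d=(1-\mu',1,3)$, for which $c\cdot d=\psi(3)-\mu'c_a<0$. The slacks in (2) are $\lambda-\mu'$, $\lambda-\mu'+2\lambda\mu'$ and $3-\alpha$. They are nonnegative for $\lambda\ge\mu'$.

In both cases, the retained intervals define $Q'$. In move 4, whatever $A$ is, the adversary takes intervals in their interiors, of logarithmic length $\Lambda_{i+1}$ and of length $\ell/4$ respectively. This restores the conditions for the next round. □

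## A nearly optimal formulation

We first give an algorithm that reaches $u^*$ exactly, and then encode it as one program. In this section $H$ is rounded up to an integer, and we use only $\gamma\le1-1/H$.

### Algorithm

The algorithm works on the compact convex set
$$K=\{u\in[-H,H]^S:\ \kappa_s(u_s-T_s(u))\ge0\text{ for all }s\},$$
which contains $u^*$. Up to the box, this is the analogue of Condon's feasible set. The next lemma shows that $u^*$ is the unique minimizer over $K$ of an unknown linear objective.

**Lemma 5.** *For every game there is a probability vector $a$ on $S$ such that, for all $u\in K$, the vector $e_s=\kappa_s(u_s-u_s^*)$ satisfies*
$$a\cdot e\ge\frac{\|e\|}{8nH^2}\qquad\text{and}\qquad a\cdot e\ge\frac1{4H}\sum_sa_s|e_s| .$$

*Proof.* Let $P$ be the transition matrix induced by the controllers' optimal strategies at $u^*$, and put $d=u-u^*$. A controller can keep that strategy at $u$, so
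$$\kappa_s(T_s(u)-T_s(u^*))\ge\kappa_s\gamma(Pd)_s .$$
Since $u\in K$, it follows that $g_s:=\kappa_s(d_s-\gamma(Pd)_s)\ge0$.

Put $\beta=1-1/(2H)$ and $\pi^\top=\mathbf 1^\top\sum_{j\ge0}(\gamma/\beta)^jP^j$. Then $\pi\ge\mathbf 1$, $\|\pi\|_1\le2nH$, and $\gamma\pi^\top P\le\beta\pi^\top$. Consequently,
$$\pi\cdot g=\sum_s\pi_s|d_s-\gamma(Pd)_s|\ge\frac1{2H}\sum_s\pi_s|e_s| .$$
Also $\pi\cdot g=\tilde a\cdot e$, where
$$\tilde a_t=\pi_t-\gamma\kappa_t\sum_s\kappa_s\pi_sP_{s,t}\in(0,2\pi_t).$$
As $\|\tilde a\|_1\le4nH$, the vector $a=\tilde a/\|\tilde a\|_1$ satisfies both inequalities. □

We search for a suitable objective by multiplicative updates, as in Winnow (Littlestone 1988). The analysis uses the second-order estimate of Cesa-Bianchi, Mansour, and Stoltz (2007). A convex program cannot multiply variable weights by variables, so we store the weights as slopes of piecewise linear functions. Put
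$$\eta=\frac1{8H},\qquad\delta=\frac1{1408\,nH^3},\qquad I=\Bigl\lfloor\frac{\ln n}\delta\Bigr\rfloor+1,\qquad D=\Bigl\lceil H\ln\frac1\delta\Bigr\rceil,$$
and let $\xi_l=(1+\delta)^l/2$ for $l=0,\dots,2/\delta$.

Each state holds a list of real *marks*, initially empty. If its marks before round $i$ are $M_{s,1}\le M_{s,2}\le\cdots$, define the convex function
$$\Phi_i(u)=\sum_s\Bigl[\kappa_su_s+\sum_j\delta(1+\delta)^{j-1}\max\{\kappa_su_s-M_{s,j},\,0\}\Bigr].$$

**Algorithm 1.** For $i=1,\dots,I$:

1. Choose $u^i\in K$ with $\Phi_i(u^i)\le\Phi_i(u)+\delta\|u^i-u\|$ for all $u\in K$. A minimizer of $\Phi_i$ is one valid choice.
2. Compute $v^i=T^D(u^i)$ and $t_i=\|u^i-v^i\|$.
3. For every $s$ and $l$, give state $s$ the mark $\kappa_sv^i_s-\eta\kappa_s(u^i_s-v^i_s)+(\xi_l-1)t_i$.

Return the vector with entries $\min_i(u^i_s+2t_i)$.

**Lemma 6.** *Algorithm 1 returns $u^*$.*

*Proof.* We have $\|v^i-u^*\|\le\delta\|u^i-u^*\|$, so $t_i\ge(1-\delta)\|u^i-u^*\|$. Hence $u_s^i+2t_i\ge u_s^*$, with equality if $u^i=u^*$. It remains to show that some $u^i$ equals $u^*$.

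Suppose not, and put $e^i_s=\kappa_s(u_s^i-u_s^*)/\|u^i-u^*\|$. The $l$-th mark of round $i$ lies below $\kappa_su_s^*$ exactly when
$$\xi_l<X_{i,s}:=1+\eta\,\frac{\kappa_s(u^i_s-v_s^i)}{t_i}+\frac{\kappa_s(u_s^*-v_s^i)}{t_i}.$$
The first fraction is within $2\delta$ of $e^i_s$, and the second has absolute value at most $\delta/(1-\delta)$. Thus $|X_{i,s}-1-\eta e_s^i|\le2\delta$. In particular, $X_{i,s}\in(\frac12,\frac32]$, an interval covered by the range of the $\xi_l$.

Let $J_{i,s}$ count these marks, and put $F_{i,s}=(1+\delta)^{J_{i,s}}/2$. Then $X_{i,s}\le F_{i,s}<(1+\delta)X_{i,s}$, so
$$|F_{i,s}-1-\eta e^i_s|\le4\delta.\tag{3}$$

Define weights $\omega^i_s=\prod_{i'<i}F_{i',s}$. As a function of $\kappa_su_s$, the $s$-th term of $\Phi_i$ has left derivative at $\kappa_su_s^*$ equal to
$$(1+\delta)^{\sum_{i'<i}J_{i',s}}=2^{i-1}\omega^i_s\ge1.$$
Convexity and Step 1 with $u=u^*$ give $2^{i-1}\omega^i\cdot e^i\le\delta$. Hence $\omega^i\cdot e^i\le\delta\|\omega^i\|_1$. By (3),
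$$\|\omega^{i+1}\|_1\le(1+5\delta)\|\omega^i\|_1 .$$

On the other hand, (3) and the inequality $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$ give $\ln F_{i,s}\ge\eta e^i_s-\eta^2|e_s^i|-5\delta$. By Lemma 5,
$$\sum_sa_s\ln F_{i,s}\ \ge\ \frac\eta2\,a\cdot e^i-5\delta\ \ge\ \frac1{128\,nH^3}-5\delta\ =\ 6\delta .$$
Therefore
$$6\delta I\le\sum_sa_s\ln\omega_s^{I+1}\le\ln\|\omega^{I+1}\|_1\le\ln n+5\delta I,$$
which contradicts the choice of $I$. □

### Semidefinite programming formulation

Encoding a circuit by linear constraints is classical (Dobkin, Lipton, and Reiss 1979), as is expressing priorities by decreasing weights. The tolerance in Step 1 allows finite weights that do not depend on the game.

**Theorem 7.** *There is a game-independent formulation, exact for every degree $m$, with*
$$N=O\bigl(n^2H^4\log n\,\log(nH)\bigr).$$
*Its set $Z$ is a polyhedron, and its description has bit length polynomial in $n$ and $H$. For games of degree $m$, it is an SDP with polynomially many variables and constraints in $n$, $m$ and $H$.*

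*Proof.* Write Algorithm 1 as an ordered list of blocks of variables, of two kinds.

- A *trial* is a vector $u^i$, with constraint $u^i\in K$ and cost $\Phi_i(u^i)$.
- A *gate* is a scalar $y$, with constraint $y\ge\varphi$ and cost $y$. Here $\varphi$ is either a maximum of linear forms in earlier variables, or $\kappa_sT_s$ applied to such forms.

A gate of the second type is a Shapley constraint. When all gates are tight, they compute the iterates of $T$, the norms $t_i$, the sorted marks and the output. For sorting, use a comparator network and the identity $\min\{y,y'\}=y+y'-\max\{y,y'\}$. The sorted marks are then linear forms in the variables, so each $\Phi_i$ is jointly convex in all variables.

Let $\Lambda\ge1$ be an integer bounding the Lipschitz constants of all gate functions and costs. It can be chosen independently of the game, with polynomial bit length. Put $\zeta=\delta/(2\Lambda^2)$, and minimize
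$$\sum_b\zeta^b\,\mathrm{cost}_b,$$
where $b$ indexes the blocks in order.

Take a feasible point and change block $b$ by $\Delta$ in norm, respecting its own constraint. Keep the later trials fixed, and raise each later gate $b'$ by $\Lambda^{b'-b}\Delta$. The variables preceding $b'$ move by at most $\Lambda^{b'-b-1}\Delta$, so the new point is feasible. The weighted cost of the later blocks changes by at most
$$\zeta^b\Delta\sum_{j\ge1}\zeta^j\Lambda^{j+1}\le\zeta^b\delta\Delta .\tag{4}$$

Tightening a slack gate saves $\zeta^b\Delta$, which exceeds (4). Tightening the gates in order therefore strictly improves any point that has a slack gate. The points with all gates tight form a nonempty compact set, being a continuous image of $K^I$. So the optimal set is nonempty and bounded, and all gates are tight on it.

At an optimum, replace a trial $u^i$ by any $u\in K$. By (4),
$$\Phi_i(u^i)\le\Phi_i(u)+\delta\|u^i-u\| .$$
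Every optimal solution is thus a run of Algorithm 1, and by Lemma 6 it outputs $u^*$.

Epigraph variables for the maxima in the $\Phi_i$ make the objective linear. They are tight at every optimum, so the optimal set stays bounded. Each round uses $n(D+1)$ Shapley constraints, giving $N=nI(D+1)$. The numbers of marks and blocks, and the bit lengths of all coefficients, are polynomial in $n$ and $H$. □

Theorems 3 and 7 together give the following.

**Corollary 8.** *Fix $\gamma\in(0,1)$, and let $|S_1|=|S_2|=n/2$ and $m\ge n^2$. The least number of Shapley constraints in an exact game-independent formulation is $\Omega(n^2)$ and $O(n^2\log^2n)$.*

## Conclusions

The iteration of Bonomi et al. can be replaced by one exact SDP, but not by a game-independent formulation as small as the single-controller one. For fixed discount, balanced control and degree at least $n^2$, switching control multiplies the number of Shapley constraints by $n$, up to logarithmic factors. The construction uses exponentially small weights, so it settles a question of size and is not intended as a numerical method.

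Three questions remain open. The dependence on $H$ lies between $\log\log H$ and a polynomial. The quadratic bound uses a degree that grows with $n$, and we do not know whether it holds for constant degree. Finally, our proof does not cover formulations that mix Shapley constraints with the dual constraints of $\mathrm{DS}_1$ and $\mathrm{DS}_2$, because pruning tightens those constraints instead of relaxing them.

## References

Bochnak, J.; Coste, M.; and Roy, M.-F. 1998. *Real Algebraic Geometry*. Springer.

Bonomi, G.; Gatti, N.; Panozzo, F.; and Restelli, M. 2012. Computing equilibria in two-player zero-sum continuous stochastic games with switching controller. In *AAAI*.

Cesa-Bianchi, N.; Mansour, Y.; and Stoltz, G. 2007. Improved second-order bounds for prediction with expert advice. *Machine Learning* 66:321–352.

Condon, A. 1993. On algorithms for simple stochastic games. In *Advances in Computational Complexity Theory*. AMS.

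Dell'Erba, D.; Dumas, A.; and Schewe, S. 2023. An objective improvement approach to solving discounted payoff games. In *GandALF*.

Dobkin, D.; Lipton, R. J.; and Reiss, S. 1979. Linear programming is log-space hard for P. *Information Processing Letters* 8(2):96–97.

Fejér, L. 1916. Über Interpolation. *Nachrichten der Gesellschaft der Wissenschaften zu Göttingen* 66–91.

Grand-Clément, J., and Petrik, M. 2022. On the convex formulations of robust Markov decision processes. arXiv:2209.10187.

Littlestone, N. 1988. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning* 2:285–318.

Nemirovski, A., and Yudin, D. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

OpenAI. 2026. Turn-based stochastic mean-payoff games in deterministic quasipolynomial time. Preprint, github.com/openai/math.

Parthasarathy, T., and Raghavan, T. E. S. 1981. An orderfield property for stochastic games when one player controls transition probabilities. *Journal of Optimization Theory and Applications* 33:375–392.

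Schewe, S. 2009. From parity and payoff games to linear programming. In *MFCS*.

Shah, P., and Parrilo, P. A. 2007. Polynomial stochastic games via sum of squares optimization. In *CDC*, 745–750.

Shapley, L. S. 1953. Stochastic games. *Proceedings of the National Academy of Sciences* 39(10):1095–1100.

Vrieze, O. J.; Tijs, S. H.; Raghavan, T. E. S.; and Filar, J. A. 1983. A finite algorithm for the switching control stochastic game. *OR Spektrum* 5(1):15–24.

Zhong, H., and Ye, Y. 2026. Linear programming representations and strongly polynomial algorithms for robust Markov decision processes. arXiv:2610.02131.
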